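# Self-Tuned Sparse Diffusion Adaptation Needs an Inexact Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse diffusion LMS can tune its regularization parameter online from an upper bound $\eta$ on the $\ell_1$-norm of the unknown vector. The exact norm is usually regarded as the ideal value of $\eta$. This article shows that it is not. We prove that the self-tuned strategy is stable on every network with a primitive combination matrix. Up to an explicit remainder, its steady-state gain over standard diffusion equals the slack in the bound times the mean regularization parameter. An exact prior therefore gives almost no gain, and the same is true for exact projection onto the $\ell_1$-ball. For white regressors and small step-sizes, we find the mean-square deviation as a function of the slack. With the best slack, the strategy is asymptotically optimal for long filters among all causal tuning rules with bounded fourth moments, including rules that know the unknown vector.

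## I. Introduction

We study a network of $N$ nodes that cooperate to estimate an $M\times1$ vector $w^o$, with $s$ nonzero entries, from streaming data. In the sparse diffusion strategies of Di Lorenzo and Sayed [1], each node takes an LMS step, attracts its entries toward zero, and averages the result with its neighbors.

To set the strength of the attraction, [1] proposes a local rule that acts when the $\ell_1$-norms in a neighborhood exceed, on average, a trigger $\eta\ge\|w^o\|_1$. A stand-alone version is due to Chen, Gu, and Hero [2], who showed that it is never worse than LMS for white Gaussian regressors. Both works take $\eta=\|w^o\|_1$ as the correct setting and treat other values as misspecifications. Batch estimation supports this view: projecting a noisy copy of $w^o$ onto the exact $\ell_1$-ball reduces the squared error from $M$ to order $s\log(eM/s)$ times the noise variance [3]. We ask how much the exact norm is worth to the adaptive network, and whether a different trigger, or a different rule, can do better.

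The available performance analyses mostly concern a constant parameter. They include the theorems of [1], models based on Gaussian approximations [4], and upper bounds for subgradient learning [5]. A high-dimensional scaling limit for a single filter with a Lipschitz attractor is derived in [6]. Further tuning rules, obtained from approximate models, appear in [7], [8]. Reflected diffusion limits for constrained stochastic approximation are studied in [9]. To our knowledge, earlier work does not establish the stability of the local rule of [1], determine the size of its gain, or bound what an arbitrary tuning rule can achieve.

The answer has a geometric explanation. Near $w^o$, the exact $\ell_1$-ball is a cone. A batch estimator *projects* a Gaussian error onto this cone, which shortens it. The adaptive filter is reflected at the boundary, so its error is a Gaussian *conditioned* on the cone. Conditioning on a cone does not change the length of an isotropic Gaussian vector.

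Our contributions are: (a) a pathwise stability bound for the local rule that does not depend on $M$; (b) an energy balance at finite step-sizes, for general covariances, showing that the gain comes from the slack $\eta-\|w^o\|_1$; (c) the exact small step-size performance as a function of the slack; and (d) a matching lower bound for causal tuning rules.

Section II describes the strategy. Section III states the results, Section IV evaluates them in examples, and Section V concludes. The proofs are in the appendices.

**Notation:** all data are real. We write $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma^2=x^T\Sigma x$, and $x_+=\max\{x,0\}$. Signs, absolute values and inequalities act entrywise on vectors. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

## II. Self-Tuned Sparse Estimation Over Adaptive Networks

Node $k$ observes a row vector $u_{k,i}$ and a scalar
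$$d_k(i)=u_{k,i}w^o+v_k(i).\tag{1}$$
Let $S$ be the support of $w^o$, with $s=|S|\geq1$. Put $g^o=\operatorname{sign}(w^o)$ and $w_{\min}=\min_{m\in S}|w^o_m|$.

### A. Adaptive Diffusion Strategy

Each neighborhood $\mathcal N_k$ contains $k$. The nonnegative matrices $A=[a_{l,k}]$ and $C=[c_{l,k}]$ satisfy $A^T\mathbf 1=\mathbf 1$, $C\mathbf 1=\mathbf 1$ and $c_{k,k}>0$. We take $A$ primitive, with Perron vector $p=Ap$, $\mathbf 1^Tp=1$. The LMS increment is
$$\zeta_{k,i}=\mu\sum_l c_{l,k}u_{l,i}^T\,[d_l(i)-u_{l,i}w_{k,i}].$$

> **Self-tuned sparse diffusion LMS [1].** From $w_{k,0}=0$, iterate
> $$\gamma_{k,i}=\frac{1}{\mu M|\mathcal N_k|}\Big[\sum_{l\in\mathcal N_k}(\|w_{l,i}\|_1-\eta)\Big]_+\tag{2}$$
> $$\psi_{k,i}=w_{k,i}+\zeta_{k,i}-\mu\gamma_{k,i}\operatorname{sign}(w_{k,i}),\qquad w_{k,i+1}=\sum_l a_{l,k}\psi_{l,i}.\tag{3}$$

This is the adaptive rule of [1] for the $\ell_1$-penalty and a common step-size. We have written $M$ for $\|\operatorname{sign}(w_{l,i})\|^2$, which is its value unless an entry is exactly zero. Standard diffusion corresponds to $\gamma_{k,i}\equiv0$. We call $\Delta=\eta-\|w^o\|_1$ the *slack*.

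### B. Steady-State Averages

To avoid assuming that the moments converge, we use the time averages
$$\bar{\mathbb E}Y=\frac1n\sum_{i=0}^{n-1}\mathbb EY_i,\qquad \|Y\|_{L^q}=(\bar{\mathbb E}\|Y\|^q)^{1/q}.$$
Steady-state statements hold for all $n\ge n_0$, where $n_0$ may depend on every parameter, including $\mu$.

If $\|Y\|_{L^q}$ stays bounded as $n\to\infty$ for some $q>1$, then $\mathbb E\|Y_n\|=o(n)$. A fixed time shift then changes $\bar{\mathbb E}Y$ by an amount that vanishes as $n\to\infty$. We absorb such amounts into the other error terms.

## III. Mean-Square Performance Analysis

**Assumption 1 (Independent data).** *The collection $(u_{1,i},\dots,u_{N,i})$ is i.i.d. over time, with $R_{u,k}=\mathbb Eu_{k,i}^Tu_{k,i}$. The noises have mean zero and variances $\sigma_{v,k}^2$. They are i.i.d. over time, independent over space, and independent of the regressors.*

**Assumption 2 (Scales).** *There are $K\ge1$ and $\sigma>0$ such that $R_{u,k}\ge I/K$, $\sigma_{v,k}\ge\sigma/K$, $w_{\min}\ge\sigma/K$, and, for all $q\ge2$ and all vectors $y$,*
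$$(\mathbb E|u_{k,i}y|^q)^{1/q}\le K\sqrt q\,\|y\|,\qquad(\mathbb E|v_k(i)|^q)^{1/q}\le K\sqrt q\,\sigma.$$

Put $\ell=\log(eM)$ and $\chi=\mu M\ell$. The positive constants $\kappa$ and $\chi_0$ may change from line to line. They depend only on $A$, $C$, $K$ and the exponent under discussion. In particular, for given $K$ they do not depend on $M$, $s$, $\mu$, $\eta$ or $w^o$.

Let $x_{k,i}=w_{k,i}-w^o$ and $\mathrm{MSD}_k=\bar{\mathbb E}\|x_k\|^2$. Write $r_{k,i}=\mu\gamma_{k,i}$ and $g_{k,i}=\operatorname{sign}(w_{k,i})$, and introduce
$$H_{k,i}=\sum_lc_{l,k}u_{l,i}^Tu_{l,i},\qquad H_i=\sum_kp_kH_{k,i},\qquad \xi_i=\sum_l(Cp)_l\,u_{l,i}^Tv_l(i),$$
$$H=\mathbb EH_i,\qquad G=\mathbb E\xi_i\xi_i^T,\qquad\Sigma=H-\tfrac\mu2\mathbb EH_i^2.$$
Since $\mathbb EH_i^2\le\kappa MI$, we have $H/2\le\Sigma\le H$ when $\chi\le\chi_0$. For spatially independent white Gaussian regressors, $\Sigma$ is a multiple of $I$.

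As in [10], we follow the weighted centroid $z_i=\sum_kp_kx_{k,i}$. It obeys
$$z_{i+1}=z_i+\bar\zeta_i-\sum_kp_kr_{k,i}g_{k,i},\qquad\bar\zeta_i=\sum_kp_k\zeta_{k,i}=\mu\Big(\xi_i-\sum_kp_kH_{k,i}x_{k,i}\Big).\tag{4}$$

### A. Stability

The parameter (2) is unbounded, and a node can be forced to overshoot zero by its neighbors. The arguments for a constant parameter therefore do not apply. Define
$$\epsilon_i=\max_k\|\zeta_{k,i}\|_\infty,\qquad\delta_i=\max_{k,l}\|w_{k,i}-w_{l,i}\|_\infty,\qquad D_i=\delta_i+\max_kr_{k,i}.$$

**Theorem 1 (Stability).** *For every $\eta\ge0$ and every sequence of increments $\zeta_{k,i}$,*
$$D_i\le\kappa\max_{1\le j\le i}\frac1j\sum_{t=i-j}^{i-1}\epsilon_t,\qquad i\geq 1,\tag{5}$$
*where $\kappa$ depends only on $A$. Under Assumptions 1 and 2, if $q\ge2$, $\Delta\ge0$ and $\chi\le\chi_0$, then*
$$\|x_k\|_{L^q}\le\kappa\sigma\sqrt\chi,\qquad\|D\|_{L^q}+\|\epsilon\|_{L^q}\le\kappa\mu\sigma\sqrt\ell.\tag{6}$$

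**Proof.** See Appendix A. ∎

### B. Comparison with Unregularized Diffusion

Let $\bar\gamma=\sum_kp_k\bar{\mathbb E}\gamma_k$ be the mean regularization parameter.

**Theorem 2 (Energy balance).** *Let Assumptions 1 and 2 hold and fix $0<\beta<1/2$. If $\Delta\ge0$ and $\chi\le\chi_0$, then at every node*
$$\boxed{\ \bar{\mathbb E}\|x_k\|_\Sigma^2=\frac\mu2\operatorname{Tr}(G)\,(1+\rho_k)-\Delta\bar\gamma,\qquad|\rho_k|\le\kappa\ell^2\Big(\frac{\mu M}{s}\Big)^\beta.\ }\tag{7}$$
*Standard diffusion satisfies the same relation without the term $\Delta\bar\gamma$.*

**Proof.** See Appendix B. ∎

With the exact prior $\Delta=0$, the ratio of the two weighted errors thus tends to one whenever the bound on $\rho_k$ tends to zero. This happens for any fixed problem as $\mu\to0$, however sparse $w^o$ is. It also happens uniformly over all permitted step-sizes as $M\to\infty$ with $s\ge\ell^4$ (take $\beta>2/5$).

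**Remark 1.** A fixed $\Delta>0$ gives no first-order gain either. Let $y=\max_l\|x_l\|_1$. Then $r_k\le y/M$, and $r_k=0$ unless $y>\Delta$. By (6),
$$\Delta\bar\gamma\le\bar{\mathbb E}y^6/(\mu M\Delta^4)=O(\mu^2)\quad\text{as }\mu\to0.$$

**Remark 2.** The effect is not caused by the subgradient step. Relations (6) and (7) also hold if $\psi_{k,i}$ is the Euclidean projection of $w_{k,i}+\zeta_{k,i}$ onto $\{\|w\|_1\le\eta\}$, with $\mu\gamma_{k,i}$ the soft threshold of that projection. See Appendix B.

### C. Selection of the Trigger

A useful slack must be positive and must shrink with $\mu$. From here on, the data model is fixed and $\mu\to0$.

**Assumption 3 (White regressors).** *$R_{u,k}=\sigma_{u,k}^2I$ for all $k$.*

Then $H=hI$ for some $h>0$, and $G$ is also a multiple of $I$. By (7), standard diffusion has $\mathrm{MSD}_k\sim M\nu^2$, where $\nu^2=\mu\operatorname{Tr}(G)/(2hM)$. For $Z\sim\mathcal N(0,I_M)$, define
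$$\varphi(x)=x^Tg^o+\sum_{m\notin S}|x_m|,\qquad F(c)=\mathbb P(\varphi(Z)\le c).$$
The function $F$ depends only on $s$ and $M$. It is smooth and $F'>0$.

**Theorem 3 (Performance versus slack).** *Let Assumptions 1–3 hold and let $\eta=\|w^o\|_1+c\nu$, with $c\ge0$ fixed. Then, at every node,*
$$\boxed{\ \lim_{\mu\to0}\frac{\mathrm{MSD}_k}{\nu^2}=J(c)\triangleq\mathbb E\big[\|Z\|^2\,\big|\,\varphi(Z)\le c\big]=M-\frac{cF'(c)}{F(c)}.\ }\tag{8}$$

**Proof.** See Appendix C. ∎

We have $J(0)=J(\infty)=M$, and $J<M$ in between. Hence $J$ attains its minimum $J^\star$ at some $c^\star>0$.

### D. Comparison with Other Tuning Rules

A *tuning rule* supplies, for each $\mu$, parameters $\gamma_{k,i}\ge0$ for use in (3). They may depend in any way on the data of all nodes before time $i$, on the data statistics, and on $w^o$ itself. We call the rule *admissible* if
$$\limsup_{\mu\to0}\ \limsup_{n\to\infty}\ \bar{\mathbb E}\gamma_k^4<\infty\quad\text{for all }k.$$
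Every uniformly bounded rule is admissible. By (6), so is (2) with $\Delta\geq0$.

Let $m_2(\lambda)=1+\lambda^2-\lambda\Phi'(\lambda)/\bar\Phi(\lambda)$. This is the second moment of the density proportional to $e^{-y^2/2-\lambda y}$ on $y\ge0$. Put
$$J_0(\lambda)=s(1+\lambda^2)+(M-s)\,m_2(\lambda).$$

**Theorem 4 (Asymptotic optimality).** *There is a universal sequence $\alpha_M\to0$ in $[0,1]$ such that, under Assumptions 1–3, every admissible rule satisfies, for all $1\le s\le M$ and at every node,*
$$\boxed{\ \liminf_{\mu\to0}\frac{\mathrm{MSD}_k}{\nu^2}\ge(1-\alpha_M)\min_{\lambda\ge0}J_0(\lambda)\ge(1-\alpha_M)J^\star.\ }\tag{9}$$
*Moreover, $J^\star\le\min J_0\le s+\sqrt{8sM}$, and as $s/M\to0$,*
$$J^\star\sim\sqrt{8sM},\qquad c^\star\sim(sM^3/2)^{1/4}.\tag{10}$$

**Proof.** See Appendix D. ∎

For long sparse filters, the form of rule (2) therefore needs no change. Its best trigger exceeds $\|w^o\|_1$ by about $\nu(sM^3/2)^{1/4}$.

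## IV. Numerical Examples

The following values are evaluations of the small step-size formulas, not simulations. In every case the exact prior gives a limiting gain of 0 dB.

*Numerical Example 1: Two taps.* For $M=2$ and $s=1$, independence of $Z_1\pm Z_2$ gives $F(c)=\Phi(c/\sqrt2)^2$. Then $J(0)=2$, whereas $J^\star\approx1.41$ at $c^\star\approx1.19$.

*Numerical Example 2: Longer filters.* Take $M=50$, as in [1]. For $s=1$ we have $J_0(2)\approx17.4$, and for $s=5$ we have $J_0(1)\approx31.4$. The best trigger therefore gains at least 4.5 dB and 2.0 dB, respectively. For $M=10^4$ and $s=10$, it gains at least 10.4 dB.

The gains reported in [1], [2] for the $\ell_1$-attractor with the exact prior were measured at fixed step-sizes with $s\le5$. The remainder in (7) need not be small there, so those experiments do not conflict with our results.

## V. Conclusion

The steady-state gain of self-tuned sparse diffusion comes, up to a controlled remainder, from the slack in its prior. An exact prior gives no first-order gain, while a suitably inflated prior makes the same local rule asymptotically optimal. The analysis covers the unweighted $\ell_1$-attractor with a common step-size. Theorems 3 and 4 also require white regressors and take $\mu\to0$ before $M\to\infty$. Reweighted attractors are not covered.

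## Appendix A: Proof of Theorem 1

Write $\operatorname{av}(e)=\|e\|_1/M$ and $\|e\|_*=\max\{\|e\|_\infty,\frac32\operatorname{av}(e)\}$. This norm is monotone in $|e|$.

**Lemma 1.** *Let $T>0$, let $e_1,\dots,e_N\ge0$ satisfy $\|e_l\|_*\le T$, and let*
$$0\le r\le\frac1{|\mathcal N_k|}\sum_{l\in\mathcal N_k}\operatorname{av}(e_l)+\frac T{12N}.$$
*Then $T-\|e_k-r\mathbf 1\|_*\ge(T-\|e_k\|_*+r)/(16N)$.*

**Proof.** Scale so that $T=1$. Put $y=1-\|e_k\|_*$ and $b=\frac23-\operatorname{av}(e_k)$. Then $y\le\frac32b$ and $r\le\frac23-\frac bN+\frac1{12N}\le\frac34$, so $y+r\le2$. For the maximum norm,
$$1-\|e_k-r\mathbf 1\|_\infty\ge\min\{y+r,1-r\}\ge(y+r)/8.$$
For the average, convexity gives $|t-r|\le r+(1-2r)t$ on $[0,1]$. Hence
$$b'\triangleq\tfrac23-\operatorname{av}(e_k-r\mathbf 1)\ge\tfrac r3+(1-2r)b=\tfrac16-(r-\tfrac12)(2b-\tfrac13).$$
There are four cases.

- If $r\le\frac14$, then $\frac32b'\ge(y+r)/2$.
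- If $\frac14<r\le\frac12$, then $b'\ge\frac1{12}$.
- If $r>\frac12$ and $b\le\frac16$, then $b'\ge\frac16$.
- If $r>\frac12$ and $b>\frac16$, then $r-\frac12\le\frac16-\frac1{12N}$ and $2b-\frac13\le1$, so $b'\ge\frac1{12N}$.

In each case $\frac32b'\ge(y+r)/(16N)$. ∎

*Step 1: Disagreement.* Choose $L$ such that $A^L$ has positive entries. Regard $\delta$ as a seminorm on network states, and set $\tilde\delta(w)=\sum_{t\ge0}\delta((A^T)^tw)$. The map $(A^T)^L$ strictly contracts the range of each coordinate across the nodes. Thus $\delta\le\tilde\delta\le\kappa_1\delta$, with $\kappa_1$ depending only on $A$. Writing $\hat r_j=\max_kr_{k,j}$, we obtain
$$\tilde\delta_{j+1}\le\tilde\delta_j-\delta_j+2\kappa_1(\hat r_j+\epsilon_j).\tag{11}$$

*Step 2: Excess over an envelope.* Fix $i$ and $\theta>0$. Set the increments at times $t\ge i$ to zero, which does not change $D_i$. Let $j_0\le i$ be the last time with $D_{j_0}\le\theta$. It exists because $D_0=0$. We may suppose $j_0<i$, since otherwise $D_i\le\theta$.

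The envelope $y=\max_k|w_{k,j_0}|$ satisfies $\|y\|_1\le\|w_{l,j_0}\|_1+M\delta_{j_0}$ for every $l$. Averaging over a neighborhood gives $\|y\|_1\le\eta+M\theta$. For $j\ge j_0$, put
$$e_{k,j}=(|w_{k,j}|-y)_+,\qquad U_j=\max_k\|e_{k,j}\|_*.$$
Then $U_{j_0}=0$, and (2)–(3) give
$$r_{k,j}\le\theta+\frac1{|\mathcal N_k|}\sum_{l\in\mathcal N_k}\operatorname{av}(e_{l,j}),\qquad e_{k,j+1}\le\sum_la_{l,k}|e_{l,j}-r_{l,j}\mathbf 1|+\epsilon_j\mathbf 1.\tag{12}$$
The second bound uses the scalar inequality $|w-r\operatorname{sign}(w)|\le y+|(|w|-y)_+-r|$, valid for $y,r\ge0$.

Let $\theta'=12N\theta$ and $\hat\epsilon_j=\epsilon_j+\dots+\epsilon_{j+L-1}$. For a given $j$, define $T_0=\max\{U_j,\theta'\}$ and $T_{t+1}=T_t+\frac32\epsilon_{j+t}$. Let $b_t$ be the vector with entries $T_t-\|e_{k,j+t}\|_*$. By induction, Lemma 1 and (12) give $b_t\ge0$ and
$$b_{t+1}\ge\frac1{16N}A^T\big(b_t+\operatorname{col}\{r_{k,j+t}\}\big).$$
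With $\kappa_2=(16N)^{-L}\min_{l,k}[A^L]_{l,k}$, it follows that
$$U_{j+L}\le\max\{U_j,\theta'\}-\kappa_2\hat r_j+\tfrac32\hat\epsilon_j.\tag{13}$$
The same bound without $-\kappa_2\hat r_j$ holds for $U_{j+t}$, $0\le t\le L$.

*Step 3: A potential.* Let $\kappa_3=(2\kappa_1+1)/\kappa_2$ and $V_j=\tilde\delta_j+\kappa_3\sum_{t=0}^{L-1}U_{j+t}$. By (11) and (13),
$$V_{j+1}-V_j\le-D_j+\kappa\hat\epsilon_j+\kappa_3\theta'\,1\{U_j<\theta'\}.$$
Call $j$ a *reset* if $U_j<\theta'$ and $D_j\le\kappa_3\theta'+\theta$. The time $j_0$ is a reset. At a reset, both $V_j$ and $V_{j+1}$ are at most $\kappa(\theta+\hat\epsilon_j)$. At every other $j\in(j_0,i)$, we have $V_{j+1}\le V_j-\theta+\kappa\hat\epsilon_j$.

Let $j_1<i$ be the last reset, and let $\epsilon^*$ be the maximum in (5). Summing from $j_1$ gives
$$V_i\le\kappa\theta+(i-j_1)(\kappa_4\epsilon^*-\theta),$$
with $\kappa_4$ depending only on $A$. For every $\theta>\kappa_4\epsilon^*$, (12) now yields $D_i\le\delta_i+U_i+\theta\le V_i+\theta\le\kappa\theta$. This proves (5).

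*Step 4: Moments.* All moments are finite at finite times. By (5) and the Hardy–Littlewood maximal inequality for sequences, $\|D\|_{L^q}\le\kappa\|\epsilon\|_{L^q}$. Assumption 2 gives $(\mathbb E\|u_{k,i}\|_\infty^{2q})^{1/(2q)}\le\kappa\sqrt\ell$. Conditioning on the past and applying Cauchy–Schwarz, we get
$$\|\epsilon\|_{L^q}\le\kappa\mu\sqrt\ell\,\big(\sigma+\max_k\|x_k\|_{L^q}\big).$$
Also $\|x_k-z\|\le\sqrt M\delta$. Put $a=\|z\|_{L^q}$ and $b=\sqrt\chi(\sigma+a)$. For small $\chi$, these bounds combine to give
$$\sqrt M\,(\|D\|_{L^q}+\|\epsilon\|_{L^q})\le\kappa\sqrt\mu\,b.\tag{14}$$

Let $\omega_k=\|w^o\|_1-g_k^Tw^o\ge0$, so that $g_k^Tx_k=\|w_k\|_1-\eta+\Delta+\omega_k$. If $r_k>0$, then (2) gives $|\|w_k\|_1-\eta|\le MD$. Therefore
$$r_k>0\quad\Longrightarrow\quad|g_k^Tz-\Delta-\omega_k|\le2MD.\tag{15}$$
In particular, $-r_kg_k^Tz\le2MD^2$. From (4), we also have $\|z_{i+1}-z_i\|\le\sqrt M(\epsilon_i+D_i)$ and
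$$\|\mathbb E[\bar\zeta_i\mid\text{past}]+\mu Hz_i\|\le\kappa\mu\sqrt M\delta_i.\tag{16}$$

Apply to (4) the dimension-free Taylor bound
$$\|z+y\|^q\le\|z\|^q+q\|z\|^{q-2}z^Ty+\kappa(\|z\|^{q-2}\|y\|^2+\|y\|^q).$$
Sum over $i<n$ and use (14)–(16) with Hölder's inequality. After division by $\mu n$, the result is
$$a^q\le\kappa\big(ba^{q-1}+b^2a^{q-2}+b^q+\|w^o\|^q/(\mu n)\big).$$
For large $n$, this gives $a\le\kappa b=\kappa\sqrt\chi(\sigma+a)$. Hence $a\le\kappa\sigma\sqrt\chi$ for $\chi\le\chi_0$, and (6) follows from (14). ∎

## Appendix B: Proof of Theorem 2

Choose $q>2$ with $2\beta=(q-2)/(q-1)$, and let $q'=q/(q-1)$. We use (6) with exponents up to $2q$. Put $\bar r=\sum_kp_kr_k$.

*Step 1: The mean attraction is small.* If $m\in S$ and $g_{k,m}\ne g^o_m$, then $|x_{k,m}|\ge|w^o_m|$. Hence
$$\omega_k\le2\|x_k\|^2/w_{\min},\qquad g_k^Tg^o\ge s-2\|x_k\|^2/w_{\min}^2.\tag{17}$$
Take the inner product of (4) with $g^o$ and average. By (6) and (17),
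$$s\,\bar{\mathbb E}\bar r\le\kappa\mu\sigma\big(\sqrt{s\chi}+\sqrt\ell\,\chi\big).$$
Since $\chi\le1\le s$, this and interpolation between $L^1$ and $L^q$ give
$$\bar{\mathbb E}\bar r\le\kappa\mu\sigma\sqrt\ell\,(\chi/s)^{1/2},\qquad\|\bar r\|_{L^{q'}}\le\kappa\mu\sigma\sqrt\ell\,(\chi/s)^\beta.\tag{18}$$

*Step 2: Energy removed by the attraction.* Square (4) and use (15). Pathwise,
$$\big|\|z_{i+1}\|^2-\|z_i+\bar\zeta_i\|^2+2\Delta\bar r_i\big|\le\kappa\bar r_i\big(MD_i+M\epsilon_i+\max_k\omega_{k,i}\big).$$
By (6) and (17), the last factor has $L^q$ norm at most $\kappa\sigma\chi$. Hölder's inequality and (18) yield
$$\big|2\bar{\mathbb E}z^T\bar\zeta+\bar{\mathbb E}\|\bar\zeta\|^2-2\mu\Delta\bar\gamma\big|\le\kappa\mu\sigma^2\chi\sqrt\ell\,(\chi/s)^\beta.\tag{19}$$

*Step 3: The LMS terms.* By (6), $\|x_k-z\|_{L^2}\le\kappa\sigma\sqrt{\mu\chi}$. Let $\zeta^0_i=\mu(\xi_i-H_iz_i)$. Assumption 1 gives exactly
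$$2\bar{\mathbb E}z^T\zeta^0+\bar{\mathbb E}\|\zeta^0\|^2=\mu^2\operatorname{Tr}(G)-2\mu\bar{\mathbb E}\|z\|_\Sigma^2.$$
Moreover,
$$\|\zeta^0\|_{L^2}\le\kappa\mu\sigma\sqrt M,\qquad\|\bar\zeta-\zeta^0\|_{L^2}\le\kappa\mu\sigma\sqrt{M\mu\chi}.$$
By these bounds and (16), replacing $\zeta^0$ by $\bar\zeta$ on the left of the identity costs at most $\kappa\mu\sigma^2\chi\sqrt\mu$. So does replacing $z$ by $x_k$ on the right.

Combine this with (19) and $\operatorname{Tr}(G)\ge M\sigma^2/\kappa$. We obtain (7) with
$$|\rho_k|\le\kappa\ell\big(\sqrt\mu+\sqrt\ell\,(\chi/s)^\beta\big)\le\kappa\ell^2(\mu M/s)^\beta.$$
For standard diffusion, $r_k=0$. Then (11) gives $\|D\|_{L^q}\le\kappa\|\epsilon\|_{L^q}$ directly, and the rest of the argument is unchanged. ∎

*Proof of Remark 2.* By convexity, each $w_{k,i}$ lies in the ball. The projection has the form $\psi_k=w_k+\zeta_k-r_kg_k$, where now $g_k\in\partial\|\psi_k\|_1$. Its threshold satisfies $0\le r_k\le\|\zeta_k\|_\infty$, and $\|\psi_k\|_1=\eta$ if $r_k>0$.

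Thus (11) again gives $\|D\|_{L^q}\le\kappa\|\epsilon\|_{L^q}$. Relation (15) holds with $D+\epsilon$ in place of $D$, and (17) holds with $\psi_k-w^o$ in place of $x_k$. Neither Step 4 of Appendix A nor the proof above requires $r_k$ or $g_k$ to be determined by the past, so both apply. ∎

## Appendix C: Proof of Theorem 3

In this appendix and the next, constants in $O(\cdot)$ may depend on the fixed model. We write $o_P(1)$ for a term that tends to zero in probability.

*Step 1: Rescaling.* This step uses only $\|z\|_{L^2}=O(\sqrt\mu)$ and $\|\delta\|_{L^2}=O(\mu)$. Put
$$\tau=\mu h,\quad X_i=z_i/\nu,\quad\lambda_{k,i}=\gamma_{k,i}/(h\nu),\quad\Lambda_i=\sum_kp_k\lambda_{k,i},\quad\tilde\xi_i=G^{-1/2}\xi_i.$$
Then (4) becomes
$$X_{i+1}=(1-\tau)X_i+\sqrt{2\tau}\,\tilde\xi_i-\tau\sum_kp_k\lambda_{k,i}g_{k,i}+\tau f_i,\tag{20}$$
$$f_i=\frac1h(H-H_i)X_i-\frac1{h\nu}\sum_kp_kH_{k,i}(x_{k,i}-z_i).$$
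The first part of $f_i$ is a martingale difference with $L^2$ norm $O(1)$. The second has $L^2$ norm $O(\sqrt\mu)$.

Let $\iota$ be uniform on $\{0,\dots,n-1\}$ and independent of the data. Fix $T$, and consider the window of $\lceil T/\tau\rceil$ steps starting at $\iota$. We take $n$ so large that shifts by up to $\mu^{-2}$ steps are negligible.

By Doob's inequality, the partial sums of $\tau f_i$ over the window are uniformly $o_P(1)$. This remains true if their entries carry bounded predictable weights.

*Step 2: The reference process.* We use the following facts about normal reflection in a closed convex set $\mathcal K$ with nonempty interior. For $Y(0)\in\mathcal K$ and continuous $W$ with $W(0)=0$, the equation $dY=-Y\,dt+dW$, normally reflected in $\mathcal K$, has a unique solution. The solution depends continuously on $(Y(0),W)$, uniformly on bounded intervals [11], [12]. If $W=\sqrt2B$ with $B$ a standard Brownian motion, then the standard Gaussian law conditioned on $\mathcal K$ is invariant [13].

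Take $\mathcal K=\{\varphi\le c\}$, and call this invariant law $\pi_c$. The reflection term is $-g'\,d\Gamma$. Here $g'\in\partial\varphi(Y)$, and $\Gamma$ starts at zero, is nondecreasing, and increases only when $\varphi(Y)=c$.

*Step 3: Comparison.* Let $X(t)$ interpolate the values $X(j\tau)=X_{\iota+j}$ linearly. Apply (6) with $q=4$ and a union bound over the $O(1/\mu)$ steps of the window. This shows that $\max(D_i+\epsilon_i)/\nu=o_P(1)$. It also shows that, with probability tending to one, all $g_{k,i}$ in the window agree with $g^o$ on $S$. We work on that event, where $g_{k,i}^Ty\le\varphi(y)$ for all $y$.

Convexity and (2) give $\varphi(z)\le\sum_kp_k(\|w_k\|_1-\|w^o\|_1)\le\Delta+MD$. Together with (15), this provides $\alpha=o_P(1)$ such that, throughout the window,
$$\varphi(X(t))\le c+\alpha,\qquad g_k^TX(t)\ge c-\alpha\ \text{ whenever }\lambda_k>0.\tag{21}$$

By (20) and Donsker's theorem,
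$$dX=-X\,dt+dW-\sum_kp_k\lambda_kg_k\,dt,$$
where $W$ is continuous and converges in law to $\sqrt2B$. Let $Y$ be the reflected process driven by this same $W$, started from an independent sample of $\pi_c$. Then $Y(T)$ converges in law to $\pi_c$.

Every $g'$ satisfies $g'^Tg^o=s$. Taking the inner product of the equation for $Y$ with $g^o$ therefore shows that $\Gamma(T)$ is tight. By (18), $\int_0^T\Lambda\,dt$ is also tight.

We have $g_k^TY\le c$, and $g'^TY=c$ when $\Gamma$ increases. Hence (21) gives
$$\tfrac12\,d\|X-Y\|^2\le-\|X-Y\|^2dt+\alpha(\Lambda\,dt+d\Gamma).$$
It follows that $\|X(T)-Y(T)\|\le e^{-T}\|X(0)-Y(0)\|+o_P(1)$.

The laws of $X(0)$ and $X(T)$ have the same limit points, and $\mathbb E\|X(0)-Y(0)\|=O(1)$. Letting $\mu\to0$ and then $T\to\infty$ shows that $X_\iota$ converges in law to $\pi_c$. By (6), its second moment converges too, and $\|x_k-z\|_{L^2}/\nu\to0$. This proves the limit in (8).

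Finally, homogeneity of $\varphi$ gives, for every real $c$ and $t>0$,
$$\int_{\varphi\le c}(2\pi t^2)^{-M/2}e^{-\|x\|^2/(2t^2)}\,dx=F(c/t).$$
Differentiating at $t=1$ gives $(J(c)-M)F(c)=-cF'(c)$. ∎

## Appendix D: Proof of Theorem 4

We treat the magnitude of each entry outside $S$ as a queue served at the common rate $\Lambda$. The use of convexity to compare variable and constant rates is borrowed from queueing theory [14]. Here the rate can react to the noise, and a uniform law of large numbers removes that dependence.

*Step 1: Preliminary bounds.* For small $\mu$, expansion of the fourth power gives
$$(\mathbb E\|(I-\mu H_{k,i})y\|^4)^{1/4}\le(1-\mu/\kappa)\|y\|.$$
Thus $b_i=\max_k(\mathbb E\|x_{k,i}\|^4)^{1/4}$ satisfies
$$b_{i+1}\le(1-\mu/\kappa)b_i+O(\mu)\big(1+\max_k(\mathbb E\gamma_{k,i}^4)^{1/4}\big).$$
Young's convolution inequality and admissibility give $\|x_k\|_{L^4}=O(1)$. Then (11) gives $\|\delta\|_{L^4}=O(\mu)$.

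It suffices to consider a sequence $\mu\to0$ along which $\mathrm{MSD}_k/\nu^2\to J_\infty<\infty$. Along it, $\bar{\mathbb E}\|X\|^2\to J_\infty$, and Step 1 of Appendix C applies.

*Step 2: Entries in $S$.* For each node $l$, the event that $g_l\ne g^o$ on $S$ has probability $O(\mu)$. Also $\|\lambda_l\|_{L^4}=O(\mu^{-1/2})$. By Hölder's inequality, on $S$ we may replace $\sum_lp_l\lambda_lg_l$ by $\Lambda g^o$, with an $L^1$ error $O(\mu^{1/4})$.

Averaging (20) gives $\bar{\mathbb E}X^Tg^o=-s\bar{\mathbb E}\Lambda+o(1)$. We may therefore pass to a subsequence with $\bar{\mathbb E}\Lambda\to\lambda<\infty$. The component of $X$ along $g^o$ contributes at least $s\lambda^2$ to $J_\infty$.

The $s-1$ orthogonal directions supported on $S$ are not affected by $\Lambda g^o$. At the end of a window, each such component is a multiple of its initial value, plus an independent asymptotically $\mathcal N(0,1-e^{-2T})$ term, plus $o_P(1)$. By Fatou's lemma, and on letting $T\to\infty$, these directions contribute at least $s-1$.

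*Step 3: Entries outside $S$.* Suppose $M_0=M-s\geq1$. Let $\varsigma_{i,m}\in\{\pm1\}$ be the sign of $X_{i,m}$, taken to be $1$ at zero. Multiplying (20) by this sign gives
$$|X_{i+1,m}|\ge(1-\tau)|X_{i,m}|+\sqrt{2\tau}\,\varsigma_{i,m}\tilde\xi_{i,m}-\tau\Lambda_i+\tau\varsigma_{i,m}f_{i,m}.$$
Fix a finite set $\mathcal T\subset[0,T]$, and let $j$ be the end of the window. Iterating backward, we obtain, for each $t\in\mathcal T$,
$$|X_{j,m}|\ge W_m(t)-\Theta(t)+o_P(1),$$
where
$$W_m(t)=\sqrt{2\tau}\sum_{1\le b\le t/\tau}(1-\tau)^{b-1}\varsigma_{j-b,m}\tilde\xi_{j-b,m},\qquad\Theta(t)=\tau\sum_{1\le b\le t/\tau}(1-\tau)^{b-1}\Lambda_{j-b}.$$

The vectors $(\varsigma_{i,m}\tilde\xi_{i,m})_m$ are martingale differences with conditional covariance $I$ and bounded conditional fourth moments. By the martingale central limit theorem, the $W_m$ converge jointly on $\mathcal T$ to independent copies of
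$$W_0(t)=\sqrt2\int_0^te^{-u}\,dB(u).$$
Also $\Theta\ge0$ and $\mathbb E\Theta(t)\to\theta_\lambda(t)\triangleq\lambda(1-e^{-t})$. Pass to a joint weak limit, keeping the same symbols. In this limit $\mathbb E\Theta\le\theta_\lambda$, although $\Theta$ may depend on the $W_m$.

Define $\Psi(y)=\max_{t\in\mathcal T}(y(t))_+^2$, $\bar\Psi(\theta)=\mathbb E\Psi(W_0-\theta)$, and
$$\mathcal E=\mathbb E\sup_{\theta\ge0}\Big|\frac1{M_0}\sum_{m\notin S}\Psi(W_m-\theta)-\bar\Psi(\theta)\Big|.$$
The function $\bar\Psi$ is convex and nonincreasing. By Fatou's lemma and Jensen's inequality, the entries outside $S$ contribute at least
$$\mathbb E\sum_{m\notin S}\Psi(W_m-\Theta)\ge M_0\big(\mathbb E\bar\Psi(\Theta)-\mathcal E\big)\ge M_0\big(\bar\Psi(\theta_\lambda)-\mathcal E\big).\tag{22}$$

*Step 4: Evaluation, uniformly in $\lambda$.* For $y\ge0$, the process $\bar\Phi(e^t[y+\lambda-W_0(t)])$ is the conditional probability of $\{W_0(\infty)>y+\lambda\}$. It is a continuous martingale with limit in $\{0,1\}$. It equals $\bar\Phi(\lambda)$ exactly when $W_0(t)-\theta_\lambda(t)=y$. Optional stopping gives
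$$\mathbb P\Big(\sup_{t\geq0}[W_0(t)-\theta_\lambda(t)]\ge y\Big)=\frac{\bar\Phi(y+\lambda)}{\bar\Phi(\lambda)}.$$
The supremum therefore has second moment $m_2(\lambda)$.

Put $a=1/(1+\lambda)$ and take $\mathcal T=a^2\mathcal T_0$. The process $[W_0(a^2t)-\theta_\lambda(a^2t)]/a$ has the law of
$$Y^a(t)=\int_0^te^{-a^2u}\big(\sqrt2\,dB(u)-(1-a)\,du\big),$$
which is also defined at $a=0$. The second moment of $\sup Y^a$ is $m_2(\lambda)/a^2$ for $a>0$. It is $2$ at $a=0$, where the supremum is exponential. Since $m_2(\lambda)\sim2/\lambda^2$, this moment is positive and continuous on $[0,1]$.

Let the finite set $\mathcal T_0$ increase to a dense subset of $[0,\infty)$. By Dini's theorem, $\bar\Psi(\theta_\lambda)/m_2(\lambda)\to1$ uniformly in $\lambda$.

For fixed $\mathcal T_0$, the rescaled summands in $\mathcal E$ are continuous in $(a,\theta/a)$ on the compact set $[0,1]\times[0,\infty]^{\mathcal T_0}$. By integration by parts, they are dominated by a constant times $\max_{t\le\max\mathcal T_0}B(t)^2$, which is integrable. The uniform law of large numbers gives $\sup_\lambda\mathcal E/a^2\to0$ as $M_0\to\infty$.

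Combining these facts with Step 2 and (22), we obtain a universal nonincreasing sequence $\alpha'_{M_0}\to0$ in $[0,1]$ such that
$$J_\infty\ge J_0(\lambda)-1-\alpha'_{M_0}M_0\,m_2(\lambda).$$
Since $(1+\lambda^2)m_2(\lambda)$ is bounded below, $J_0(\lambda)$ is at least a universal constant times $\max\{s,\sqrt{sM_0}\}$, and hence at least a universal constant times $\sqrt M$.

If $M_0\ge\sqrt M$, the last term is at most $\alpha'_{\lceil\sqrt M\rceil}J_0(\lambda)$. Otherwise it is at most $\sqrt M$, while $J_0(\lambda)\ge M-\sqrt M$. In both cases,
$$J_\infty\ge(1-\alpha_M)J_0(\lambda)\tag{23}$$
for a universal sequence $\alpha_M\to0$.

*Step 5: The best trigger.* For $\lambda>0$, the density proportional to $e^{-\|x\|^2/2-\lambda\varphi(x)}$ is a product density with second moment $J_0(\lambda)$. It is also a mixture of the laws $\pi_c$, because
$$e^{-\lambda\varphi(x)}=\int_{\mathbb R}\lambda e^{-\lambda c}\,1\{\varphi(x)\le c\}\,dc.$$
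Since $J(c)\ge M$ for $c\le0$, it follows that $J^\star\le\min J_0$. Together with (23), this proves (9).

Comparison with the exponential law gives $m_2(\lambda)\le2/\lambda^2$. Hence $\min J_0\le s+\sqrt{8sM}$.

Finally, apply (23) to rule (2) with $c=c^\star$. Theorems 2 and 3 give $J_\infty=J^\star$ and $\lambda=(M-J^\star)/c^\star$. Thus
$$(1-\alpha_M)J_0(\lambda)\le J^\star\le s+\sqrt{8sM}.$$
As $s/M\to0$, this forces $m_2(\lambda)\to0$, and so $\lambda\to\infty$. Then
$$J_0(\lambda)\sim s\lambda^2+2M/\lambda^2\ge\sqrt{8sM}.$$
Therefore $J^\star\sim\sqrt{8sM}$. Asymptotic equality in the last inequality forces $\lambda\sim(2M/s)^{1/4}$, so $c^\star\sim M/\lambda\sim(sM^3/2)^{1/4}$. ∎

## References

[1] P. Di Lorenzo and A. H. Sayed, "Sparse distributed learning based on diffusion adaptation," *IEEE Trans. Signal Process.*, 2013; arXiv:1206.3099.

[2] Y. Chen, Y. Gu, and A. O. Hero, "Regularized least-mean-square algorithms," arXiv:1012.5066, 2010.

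[3] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, 2016.

[4] J. Chen, C. Richard, Y. Song, and D. Brie, "Transient performance analysis of zero-attracting LMS," *IEEE Signal Process. Lett.*, 2016.

[5] B. Ying and A. H. Sayed, "Performance limits of stochastic sub-gradient learning, Part I: Single agent case," arXiv:1511.07902, 2015.

[6] C. Wang, J. Mattingly, and Y. M. Lu, "Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA," arXiv:1712.04332, 2017.

[7] D. Jin, J. Chen, C. Richard, and J. Chen, "Model-driven online parameter adjustment for zero-attracting LMS," *Signal Process.*, 2018.

[8] A. Al-Shabili, L. Weruaga, and S. Jimaa, "Adaptive sparsity tradeoff for $\ell_1$-constraint NLMS algorithm," in *Proc. IEEE ICASSP*, 2016.

[9] R. Buche and H. J. Kushner, "Rate of convergence for constrained stochastic approximation algorithms," *SIAM J. Control Optim.*, 2002.

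[10] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks, Part I: Transient analysis," *IEEE Trans. Inf. Theory*, 2015.

[11] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, 1979.

[12] E. Cépa, "Problème de Skorohod multivoque," *Ann. Probab.*, 1998.

[13] L. Ambrosio, G. Savaré, and L. Zambotti, "Existence and stability for Fokker–Planck equations with log-concave reference measure," *Probab. Theory Related Fields*, 2009.

[14] T. Rolski, "Queues with non-stationary input stream: Ross's conjecture," *Adv. Appl. Probab.*, 1981.
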